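# The Price of Blindness in Quadratic-Gaussian Soft Watermarking Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block version of the soft watermarking game of Mıhçak, Akyol, Başar and Langbort. An i.i.d. Gaussian watermark is hidden in an i.i.d. Gaussian host of the same length, the encoder and the receiver share an unlimited key, and all distortions are expected squared errors. In hard-decision Gaussian watermarking, the receiver loses no capacity by not knowing the host. We prove that in the soft game it always loses, provided that the host has positive power and the attacker's budget is positive but too small to erase the mark. We find the value of the game exactly when the receiver knows the host. Withholding the host divides the output signal-to-noise ratio by a factor $L$, and we show that $1+\theta_*/100\le L\le 7$ and that $L=1+\theta_*+o(\theta_*)$ as $\theta_*\to0$. Here $\theta_*\in(0,1)$ is an explicit squared correlation between the host and the attacked signal. The scalar linear encoder attains this expansion, but it is never exactly optimal. Neither is compression followed by a capacity-achieving data hiding code.

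## 1 Introduction

A watermark receiver is called *informed* if it knows the unmarked host, and *blind* otherwise. A central result of data hiding is that blindness costs nothing in the quadratic-Gaussian case. Costa [2] proved this for a fixed Gaussian channel. Cohen and Lapidoth [3] and Moulin and O'Sullivan [4] extended it to games against an attacker. In [3], the blind and informed capacities are equal under almost sure distortion constraints, and both are zero under constraints in expectation.

Mıhçak, Akyol, Başar and Langbort [1] proposed *soft* watermarking, in which the receiver estimates a continuous watermark. Their game stays non-trivial under constraints in expectation. They solved the scalar game for linear encoders and named the high-dimensional game as their next goal. They also asked whether their linear bound is tight [1, Remark 1], and whether it is better to compress the watermark and then embed it with a capacity-achieving code [1, footnote 4].

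For a known channel, such separation is optimal [5]. So are the hybrid digital-analog schemes of Kochman and Zamir [6] and of Wilson, Narayanan and Caire [7]. These schemes benefit from a channel that is better than expected, but they rely on a known floor on its quality. An attacker constrained only in expectation respects no floor, since it can save its budget on some blocks and spend it on others. The usual rate-distortion converse gives only the informed value, so it cannot tell whether this freedom hurts a blind receiver.

We show that it does. Our setting has i.i.d. Gaussian signals of equal length, an unlimited key, and parameters in the non-trivial regime (2) below. The price of blindness $L$ is the ratio of the informed and blind output signal-to-noise ratios. We obtain three results.

- $L-1$ is positive, and is within absolute constant factors of an explicit quantity $\theta_*$.
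- $L=1+\theta_*+o(\theta_*)$ as $\theta_*\to0$, which covers weak hosts and strong attacks. To this order, no code improves on the scalar solution of [1].
- Linear encoding and separation are both strictly suboptimal in the keyed block game.

We do not determine $L$ exactly for a fixed $\theta_*$. The lower bounds on $L$ hold at every block length and rest on a posterior resampling argument. The use of Talagrand's inequality to turn near-optimality into a coupling follows Polyanskiy and Wu [8]. Our codes use distortion compensation [2, 9] with an analog payload as in [6, 7], and also let the encoder choose among secret rotations of the watermark.

Sec. 2 formulates the game. Sec. 3.1 proves the converse lemmas and Sec. 3.2 constructs the codes. Sec. 3.3 contains the two theorems, which are discussed in Sec. 3.4. Sec. 4 concludes.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$. For random vectors in $\mathbb R^n$, put $\langle V,W\rangle=\mathbb E(V\cdot W)/n$ and $\|V\|^2=\langle V,V\rangle$. Let $\gamma=\mathcal N(0,I_n)$. Logarithms are natural. We write $\bar I$ and $\bar D$ for mutual information and relative entropy multiplied by $2/n$. Conditional divergences are averaged over the conditioning variables.

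We use four standard facts, also in their conditional forms. In (F3) and (F4), $Z\sim\gamma$ is independent of $V$.

- **(F1)** A law $\nu$ can be coupled with $\mathcal N(m,vI_n)$ at expected squared distance at most $2vD(\nu\,\|\,\mathcal N(m,vI_n))$ [10]. Optimal couplings can be chosen measurably in a parameter [11].
- **(F2)** If $V\sim\gamma$, then $\|\mathbb E(V|Y)\|^2\le1-\exp(-\bar I(V;Y))\le\bar I(V;Y)$. This is the rate-distortion bound.
- **(F3)** For $\eta\in[0,1]$, $D(\sqrt\eta V+\sqrt{1-\eta}Z\,\|\,\gamma)\le\eta D(V\|\gamma)$ [12].
- **(F4)** If $\|V\|<\infty$ and $Y=\sqrt tV+Z$, then $\bar I(V;Y)\ge t\|V-\mathbb E(V|Y)\|^2$. This follows from the I-MMSE formula [13] and the monotonicity of the MMSE.

### 2.2 Problem Definition

The watermark $X\sim\gamma$, the host $S\sim\mathcal N(0,\sigma_s^2I_n)$ and the key $K$ are independent. The key takes values in any standard Borel space. A different watermark variance only rescales the cost.

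The encoder outputs $U=g(X,S,K)$. The attacker knows the code but not the value of $K$, and passes $U$ through a Markov kernel $\mu$ to produce $Y$. The constraints are

$$\|U-S\|^2\le P_E,\qquad \|Y-U\|^2\le P_A. \tag{1}$$

A blind receiver outputs $\hat X=h(Y,K)$, and an informed receiver outputs $\hat X=h(Y,S,K)$. The *cost* of a code is $\sup_\mu\|X-\hat X\|^2$. Let $J_B$ and $J_I$ be the infima of the cost over all blind and all informed codes, of all lengths $n$. Let $J_{\rm lin}$ be the blind cost of the best scalar linear encoder, found in [1, Theorem 1]. Throughout we assume

$$\sigma_s,\ P_E>0,\qquad 0<P_A<(\sigma_s+\sqrt{P_E})^2. \tag{2}$$

For larger $P_A$ the attacker can always output zero. With $\mathrm{SNR}(J)=1/J-1$, define

$$L=\frac{\mathrm{SNR}(J_I)}{\mathrm{SNR}(J_B)},\qquad L_{\rm lin}=\frac{\mathrm{SNR}(J_I)}{\mathrm{SNR}(J_{\rm lin})}\ \ge L .$$

To any encoder, linear or not, we attach $\sigma_u=\|U\|$ and $b=|\langle U,S\rangle|/(\sigma_u\sigma_s)$, together with

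$$q=1-b^2,\qquad \kappa=1-\frac{P_A}{\sigma_u^2},\qquad \theta=\kappa b^2,\qquad s=\frac{\kappa q}{1-\kappa}. \tag{3}$$

Note that $1+s=(1-\theta)/(1-\kappa)$. We call $(\sigma_u,b)$ *admissible* if $\sigma_u^2>P_A$, $0\le b<1$, and

$$\sigma_u^2-2b\sigma_u\sigma_s+\sigma_s^2\le P_E. \tag{4}$$

Inequality (4) follows from (1). Pairs with equality in (4) are parametrized by $\beta=b\sigma_u/\sigma_s$:

$$\sigma_u^2=P_E+(2\beta-1)\sigma_s^2,\qquad p:=q\sigma_u^2=P_E-(\beta-1)^2\sigma_s^2,\qquad s=\frac{\kappa p}{P_A}. \tag{5}$$

By (2), the interval of real $\beta$ on which $p>0$ and $\sigma_u^2>P_A$ is non-empty. On it $\log s$ is strictly concave, and $s$ vanishes at the endpoints. Hence $s$ has a unique maximizer $\beta_*$. The stationarity condition $p'/p+\kappa'/\kappa=0$ reads

$$\beta_*=1+q_*(1-\kappa_*)/\kappa_*>1, \tag{6}$$

where a star denotes evaluation at $\beta_*$. In particular $0<\theta_*<1$.

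Any admissible pair can be moved to equality in (4) by first lowering $b$ and then, if $b$ reaches zero, raising $\sigma_u$. These moves do not decrease $s$. So $s_*$ is the maximum of $s$ over all admissible pairs.

## 3 Main Results

### 3.1 On the Limits of Blind Receivers

Fix an encoder with an admissible pair. Put $\bar U=U/\sigma_u$ and $\bar S=\pm S/\sigma_s$, with the sign chosen so that $\langle\bar U,\bar S\rangle=b$. For $x\in[0,1]$ and an independent $Z\sim\gamma$, let

$$Y_x=\sqrt x\,\bar U+\sqrt{1-x}\,Z,\qquad G(x)=\|\mathbb E(X|Y_x,K)\|^2 .$$

The *attack at level $x$* outputs $\sigma_u\sqrt x\,Y_x$. Its distortion is $\sigma_u^2(1-x)$, and it forces an error of at least $1-G(x)$ on every blind receiver. The attacker may draw the level at random, provided its mean is at least $\kappa$.

For $x<1$, define

$$d_1(x)=\bar D(P_{Y_x|K}\,\|\,\gamma),\qquad d_2(x)=\bar D\big(P_{\bar S|X,K,Y_x}\,\big\|\,\mathcal N(b\sqrt x\,Y_x,(1-xb^2)I_n)\big).$$

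We have $\|Y_x\|=1$ and $\|\bar S-b\sqrt xY_x\|^2=1-xb^2$. Expanding in differential entropies gives $\bar I(X,S;Y_x|K)=-\log(1-x)-d_1(x)$ and

$$\bar I(S;Y_x|X,K)=-\log(1-xb^2)+d_2(x). \tag{7}$$

Subtracting and using (F2), we get

$$\bar I(X;Y_x|K)=\log\frac{1-xb^2}{1-x}-d_1(x)-d_2(x),\qquad G(x)\le G_0(x):=\frac{xq}{1-xb^2}. \tag{8}$$

Let $w(x)$ be the minimum of $\|Y_x-V\|$ over couplings in which $V\sim\gamma$ is independent of $(X,K)$. Scaling both members of a coupling and adding the same noise shows that $w$ is non-decreasing. Moreover,

$$w(x)^2\le-\log(1-x)-\bar I(S;Y_x|X,K), \tag{9}$$

$$w(x^2b^2)^2\le(1-xb^2)\,d_2(x). \tag{10}$$

The right side of (9) equals $\bar D(P_{Y_x|X,K}\|\gamma)$, so (9) is (F1). For (10), apply (F1) given $(X,K,Y_x)$ to couple $\bar S$ with $b\sqrt xY_x+\sqrt{1-xb^2}Z'$, where $Z'\sim\gamma$ is independent of $(X,K,Y_x)$. Given $(X,K)$, the first vector has law $\gamma$ and the second has the law of $Y_{x^2b^2}$.

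The first lemma extrapolates the performance at two levels down to a much lower level.

**Lemma 1.** *For $x,r\in(0,1)$ and every integer $N\ge1$,*

$$G(rx)^{2N+1}\le G(x)^{2N}\,\frac r{1-r}\Big(w(r^{2N}x)+N\sqrt{(1-r)d_1(x)}\Big)^2. \tag{11}$$

*Proof.* We may assume $G(x)>0$, since $G$ is non-decreasing. Start from $A_0=Y_x$. Let $B_i=\sqrt rA_i+\sqrt{1-r}Z_i$ with fresh noise $Z_i\sim\gamma$. Draw $A_{i+1}$ from the conditional law of $Y_x$ given $K$ and $\sqrt rY_x+\sqrt{1-r}Z_0=B_i$. Given $K$, the sequence $X,A_0,B_0,A_1,\dots$ is Markov. All the triples $(A_i,B_i,K)$ and $(A_{i+1},B_i,K)$ have the same law. We bound $\|\mathbb E(X|B_N,K)\|^2$ from both sides.

Let $T$ be the conditional expectation operator from functions of $(A_0,K)$ to functions of $(B_0,K)$, and let $m=\mathbb E(X|A_0,K)$. Then $\|m\|^2=G(x)$ and $\|Tm\|^2=G(rx)$. By the Markov property, $\mathbb E(X|B_N,K)$ is the function $T(T^*T)^Nm$ evaluated at $(B_N,K)$. Jensen's inequality for the spectral measure of $T^*T$ gives

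$$\|\mathbb E(X|B_N,K)\|^2=\langle m,(T^*T)^{2N+1}m\rangle\ge G(rx)^{2N+1}/G(x)^{2N}. \tag{12}$$

Next, compare the law of $(A_0,B_0)$ given $K$ with that of a standard Gaussian pair of correlation $\sqrt r$. The normalized divergence is $d_1(x)$. By the chain rule,

$$\bar D\big(P_{A_0|B_0,K}\,\big\|\,\mathcal N(\sqrt rB_0,(1-r)I_n)\big)\le d_1(x).$$

By (F1), each resampling step can therefore be realized as

$$A_{i+1}=\sqrt rB_i+\sqrt{1-r}Z_i'+E_i,\qquad\|E_i\|^2\le(1-r)d_1(x),$$

where $Z_i'\sim\gamma$ is independent of $X$, $K$ and all earlier steps. Iterating,

$$A_N=r^NA_0+\sqrt{1-r^{2N}}Z''+\sum_{i<N}r^{N-1-i}E_i,$$

with $Z''\sim\gamma$ independent of $(X,K,A_0)$. Given $(X,K)$, the sum of the first two terms has the law of $Y_{r^{2N}x}$. Gluing couplings, we obtain $V\sim\gamma$, independent of $(X,K)$, with

$$\|A_N-V\|\le w(r^{2N}x)+N\sqrt{(1-r)d_1(x)}.$$

Take $Z_N$ independent of all these variables. Given $(X,K)$, the vector $\sqrt rV+\sqrt{1-r}Z_N$ has law $\gamma$. By (F2) and the joint convexity of relative entropy,

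$$\|\mathbb E(X|B_N,K)\|^2\le\bar D(P_{B_N|X,K}\,\|\,\gamma)\le\frac r{1-r}\|A_N-V\|^2 .$$

Together with (12), this proves (11). □

Now take any blind code with cost $1-\Gamma<1$. Its pair is admissible: if $\sigma_u^2\le P_A$ the attacker can output zero, and if $b=1$ then $U$ is a multiple of $S$. The attack at level $\kappa$ gives $\Gamma\le G(\kappa)\le G_0(\kappa)=s/(1+s)$. We define the *loss* $\varepsilon\ge0$ of the code by

$$\frac{\Gamma}{1-\Gamma}=\frac s{1+\varepsilon},\qquad\text{equivalently}\qquad\frac{G_0(\kappa)}{\Gamma}=1+\frac{\varepsilon}{1+s}. \tag{13}$$

**Lemma 2.** *We have $d_1(\kappa)+d_2(\kappa)\le\varepsilon\Gamma$. Moreover, for all $v,y\in(0,1)$,*

$$G(y\kappa)\ge\Gamma\Big[1-\Big(1+\frac\varepsilon v\Big)\Big(1+\frac{\theta v}{1-v}\Big)\frac{1-y}{1-\theta}\Big]. \tag{14}$$

*Proof.* By (8), (F2) and (13),

$$d_1(\kappa)+d_2(\kappa)\le\log[(1+s)(1-\Gamma)]=\log(1+\varepsilon\Gamma)\le\varepsilon\Gamma.$$

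Let $x=\kappa/(1-v(1-\kappa))\in(\kappa,1)$. The attacker may mix the levels $y\kappa$ and $x$ so that the mean level is $\kappa$. The corresponding average of $G$ must be at least $\Gamma$. Hence

$$G(y\kappa)\ge\Gamma-(1-y)\frac{\kappa}{x-\kappa}\big(G_0(x)-\Gamma\big).$$

Put $u=v/(1+s)\le v$. Then $v(1-\kappa)=u(1-\theta)$ and $G_0(x)=G_0(\kappa)/(1-u)$, so

$$\frac\kappa{x-\kappa}=\frac{1-u+u\theta}{u(1-\theta)},\qquad\frac{G_0(x)}\Gamma-1=\frac{u(1+\varepsilon/v)}{1-u}.$$

Multiplying these and using $u\le v$ gives (14). □

**Lemma 3.** *The following hold for all blind codes with cost below one.*

**(a)** $\varepsilon\ge\theta/90$.

**(b)** *For each $\delta>0$ there is a $\theta_0>0$, depending only on $\delta$, such that $\theta\le\theta_0$ implies*

$$\varepsilon\ge\frac{\theta}{1-\kappa+\delta}. \tag{15}$$

*Proof.* (a) Suppose $\varepsilon<\theta/90$, and put $r=\sqrt\theta$. Use (14) with $v=1/10$ and $y=r$. Since $(1+\theta/9)^2\le1+r/4$,

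$$G(r\kappa)\ge\Gamma\Big(1-\frac{1+r/4}{1+r}\Big)\ge\frac{3r\Gamma}8 .$$

Now use (11) with $N=1$ and $x=\kappa$, followed by (10), the Cauchy–Schwarz inequality and Lemma 2:

$$G(r\kappa)^3\le G(\kappa)^2\,r\Big(\sqrt{(1+r)d_2(\kappa)}+\sqrt{d_1(\kappa)}\Big)^2\le(1+\varepsilon)^2\Gamma^2\cdot3r\varepsilon\Gamma .$$

Thus $\varepsilon(1+\varepsilon)^2\ge9\theta/512$. But $\varepsilon<\theta/90$ gives $\varepsilon(1+\varepsilon)^2<\theta/88$, a contradiction.

(b) Suppose the claim fails for some $\delta$. Then there is a sequence of codes, with arbitrary lengths and game parameters, along which $\theta\to0$ and $\varepsilon<\theta/(1-\kappa+\delta)$. Passing to a subsequence, assume $\kappa\to\kappa_\infty$. We have $\varepsilon=O(\theta)$ and $\Gamma=\kappa q(1+O(\theta))$.

By (8), and by (14) with $v=1/2$,

$$\Gamma\,(y-O(\theta))\le G(y\kappa)\le\frac{y\kappa q}{1-\theta}$$

uniformly in $y$. So $G(y\kappa)=y\kappa q(1+o(1))$ for $y=\theta^{1/2}$ and for $y=\theta^{3/4}$.

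Apply (11) with $N=1$, $x=\theta^{1/2}\kappa$ and $r=\theta^{1/4}$. This gives

$$\theta\kappa q\,(1-o(1))\le\big(w(\theta\kappa)+\sqrt{d_1(x)}\big)^2 .$$

By (F3) and Lemma 2, $d_1(x)\le\theta^{1/2}\varepsilon\Gamma=o(\theta\kappa q)$. Therefore

$$w(\theta\kappa)^2\ge\theta\kappa q\,(1-o(1)). \tag{16}$$

*Case $\kappa_\infty=0$.* By Lemma 2 and (10), $\varepsilon\Gamma\ge d_2(\kappa)\ge w(\theta\kappa)^2$. Then (16) gives $\liminf\varepsilon/\theta\ge1$, whereas $\limsup\varepsilon/\theta\le1/(1+\delta)$.

*Case $\kappa_\infty>0$.* Here $b^2=\theta/\kappa\to0$, so $q\to1$. Let $Y'=\sqrt\theta\,Y_\kappa+\sqrt{1-\theta}Z'$ with fresh noise $Z'$. This is a version of $Y_{\theta\kappa}$. By (9) and (16),

$$\bar I(\bar U;Y'|X,K)=\bar I(S;Y'|X,K)=o(\theta).$$

Put $\hat U=\mathbb E(\bar U|X,K,Y')$. By (F4), $\|\bar U-\hat U\|\to0$. By (F2),

$$|\langle\bar S,\hat U\rangle|\le\|\mathbb E(\bar S|X,K,Y')\|=o(\sqrt\theta).$$

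So the vector $W=Y_\kappa-\sqrt\kappa\,\hat U$ satisfies $\|W\|^2\le1-\kappa+o(1)$ and $\langle\bar S,W\rangle^2=\theta(1+o(1))$.

The vector $W$ is a function of $(X,K,Y_\kappa)$ and of the independent noise $Z'$. Hence (F2) and the Cauchy–Schwarz inequality give

$$\bar I(S;Y_\kappa|X,K)\ge\frac{\langle\bar S,W\rangle^2}{\|W\|^2}\ge\frac{\theta(1+o(1))}{1-\kappa+o(1)} .$$

By (7), $\liminf d_2(\kappa)/\theta\ge\kappa_\infty/(1-\kappa_\infty)$, read as $+\infty$ if $\kappa_\infty=1$. But $d_2(\kappa)\le\varepsilon\Gamma$ gives $\limsup d_2(\kappa)/\theta\le\kappa_\infty/(1-\kappa_\infty+\delta)$. Both cases are impossible. □

### 3.2 On Linear and Hybrid Encoders

The blind half of the next lemma is contained in [1].

**Lemma 4.** *For an admissible pair, the encoder $U=\sigma_u(\sqrt qX+b\bar S)$, with $\bar S=S/\sigma_s$, achieves informed cost at most $1/(1+s)$. It achieves blind cost at most $1-\kappa q$, that is, an SNR of at least*

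$$s\Big/\Big(1+\frac\theta{1-\kappa}\Big). \tag{17}$$

*Proof.* Put $\tilde Y=Y/\sigma_u$, so that $\|\tilde Y-\bar U\|^2\le1-\kappa$. A linear combination of $X$ and $\bar S$ that is uncorrelated with $\bar U$ is independent of $(U,Y)$. Applying this to $X-\sqrt q\,\bar U$ gives

$$\|X-\sqrt q\,\tilde Y\|^2\le1-q+q(1-\kappa)=1-\kappa q.$$

For the informed receiver, let $k=\sqrt q/(1-\theta)$ and $\hat X=k(\tilde Y-\kappa b\bar S)$. The vector $X+k\kappa b\bar S-k\bar U$ is uncorrelated with $\bar U$ and has squared norm $1+k^2\kappa\theta-k^2$. The cost is therefore at most

$$1+k^2\kappa\theta-k^2+k^2(1-\kappa)=1/(1+s).\qquad\square$$

We turn to nonlinear codes. Fix an admissible pair with $b>0$. For a *design level* $z\in(0,1)$ and a *threshold* $\tau\in(z^2b^2,1)$, put

$$\Lambda=1-2zb^2+z^2b^2,\quad\rho=\sqrt{q/\Lambda},\quad c=zb\rho,\quad a=c^2/\tau,\quad f=\rho^2-a,$$

$$H_{z,\tau}(x)=\frac{fx}{1-ax}\,\mathbf 1\{x>\tau\}.$$

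Direct calculation gives

$$1-\rho^2=\frac{b^2(1-z)^2}\Lambda,\qquad1-c^2=\frac{(1-zb^2)^2}\Lambda,\qquad1-z\rho^2=\frac{(1-z)(1-zb^2)}\Lambda .$$

Hence $0<c<\rho<1$, $a>0$, $f>0$, and

$$\rho c+\sqrt{(1-\rho^2)(1-c^2)}=b, \tag{18}$$

$$\frac1{H_{z,\tau}(z)}-1=\frac{1-z}{zq}\cdot\frac{1-zb^2}{1-z^2b^2/\tau}\qquad(\tau<z), \tag{19}$$

$$H_{z,z}(x)\ge\frac{qx}{1-zb^2}\qquad(z<x\le1). \tag{20}$$

**Lemma 5.** *Let $H=\sum_j\omega_jH_{z_j,\tau_j}$ be a finite convex combination. Then*

$$1-J_B\ge\check H(\kappa):=\inf\{\mathbb EH(\xi):\ \xi\text{ is a random variable in }[0,1],\ \mathbb E\xi\ge\kappa\}.$$

*In particular, for $\tau<\kappa$,*

$$1-J_B\ge H_{z,\tau}(\kappa)\,\frac{\kappa-\tau}{1-\tau}. \tag{21}$$

*Proof.* All limits below are in probability.

Step 1 (One Block): Consider a block of length $\ell$ and one pair $(z,\tau)$. The key contains $M=\lceil(1-c^2)^{-\ell/2}\rceil$ independent pairs $(C_i,O_i)$. Here $C_i$ is uniform on the sphere of radius $\sqrt\ell$, and $O_i$ is an independent Haar orthogonal matrix. The encoder forms

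$$Q_i=\sqrt a\,C_i+\sqrt f\,O_iX$$

and selects the index $i_0$ whose $Q_i$ has the largest cosine with the host.

A uniform direction has cosine at least $t\in(0,1)$ with a fixed vector with probability $(1-t^2)^{\ell/2+o(\ell)}$ [14]. So the selected cosine tends to $c$.

Let $Q$ be $Q_{i_0}$ rescaled to length $\sqrt\ell$. Let $Q^\perp$ be the component of the host orthogonal to $Q$, rescaled likewise. The normalized output is

$$U'=\rho Q+\sqrt{1-\rho^2}\,Q^\perp .$$

Then $|U'|^2=\ell$, and by (18) the cosine of $U'$ with the host tends to $b$.

Write $C=C_{i_0}$ and $\tilde X=O_{i_0}X$. The selection depends only on the host and the directions of the $Q_i$. Given these and $X$, the Gram matrix of $(C,\tilde X)$ has the law of that of $(C_1,O_1X)$ given $X$ alone. The conditional law of $(C,\tilde X)$ is also invariant under rotations fixing $Q$. Consequently

$$|\tilde X|^2/\ell\to1,\quad C\cdot\tilde X/\ell\to0,\quad C\cdot U'/\ell\to\sqrt a,\quad\tilde X\cdot U'/\ell\to\sqrt f. \tag{22}$$

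Step 2 (Reduction of the Attack): Add an independent Haar matrix $\Omega$ of size $n$ to the key. Split $X$ and $\Omega S$ into blocks of lengths $\omega_jn+O(1)$. Encode block $j$ as in Step 1, using $(z_j,\tau_j)$ and its own key. Let $U''$ be the concatenated output, and send $U=\sigma_u\Omega^{\mathsf T}U''$. By uniform integrability, $\|U-S\|^2$ tends to the left side of (4).

The receiver rescales $Y$ to a vector $\bar Y$ of length $\sqrt n$, using any fixed such vector if $Y=0$. Let $t$ be the cosine between $\bar Y$ and $U$. Since $|Y-U|^2\ge n\sigma_u^2(1-t^2)$, every permitted attack has $\mathbb Et^2\ge\kappa$.

The matrix $\Omega$ is independent of the collection formed by $X$, $\Omega S$ and the block keys. Since $|U''|$ is constant, $(U,Y)$ is independent of this collection too. Given the collection and $(U,Y)$, the matrix $\Omega$ is uniform among those mapping $U/\sigma_u$ to $U''$. Thus, for every attack,

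$$\Omega\bar Y=tU''+\sqrt{1-t^2}\,\Xi,$$

where $\Xi$ is conditionally uniform among vectors of length $\sqrt n$ orthogonal to $U''$. By (22), each block $Y'$ of $\Omega\bar Y$ satisfies, uniformly over attacks,

$$|Y'|^2/\ell\to1,\qquad C\cdot Y'/\ell-t\sqrt a\to0,\qquad\tilde X\cdot Y'/\ell-t\sqrt f\to0. \tag{23}$$

Step 3 (The Receiver): Fix a small $\eta>0$, and in each block fix $c'\in(c,\sqrt{a(\tau+\eta)})$. The receiver looks for a unique index $i$ such that the cosine between $C_i$ and $Y'$ has absolute value at least $c'$. If there is no unique such index, it outputs zero. Otherwise, let $\hat t$ be this cosine divided by $\sqrt a$ and clipped to $[-1,1]$. The output is

$$\hat X=\frac{\hat t\sqrt f}{1-a\hat t^2}\,O_i^{\mathsf T}\big(Y'-\hat t\sqrt a\,C_i\big).$$

Condition on the watermark, the rotated host, $i_0$, the selected pair and $Y'$. Each other pair then has its original law conditioned on losing the selection. This event has probability at least $1/2$ whenever the selected cosine is non-negative. So a wrong index passes the test with probability at most

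$$4M(1-c'^2)^{\ell/2+o(\ell)}+o(1)=o(1).$$

By (23), the probability that $t^2>\tau+\eta$ and $i_0$ fails the test also tends to zero.

When $i_0$ is decoded, (22) and (23) show that the error per coordinate is $1-ft^2/(1-at^2)+o(1)$. When the output is zero, it is $1+o(1)$. These errors are uniformly integrable because $|\hat X|=O(\sqrt\ell)$. For $\eta<\kappa$, the cost is therefore at most

$$1-\inf_\mu\mathbb EH\big((t^2-\eta)_+\big)+o(1)\le1-\check H(\kappa-\eta)+o(1).$$

The function $\check H$ is convex, hence continuous at $\kappa\in(0,1)$, so we may let $\eta\downarrow0$. To meet (1) at finite $n$, run the construction with a slightly larger $b$ and the same thresholds. This makes (4) strict and changes $H$ by a uniformly small amount.

Finally, $\mathbb E\xi\ge\kappa$ implies $\mathbb P(\xi>\tau)\ge(\kappa-\tau)/(1-\tau)$ and $\mathbb E(\xi\,|\,\xi>\tau)\ge\kappa$. Since $fx/(1-ax)$ is increasing and convex, Jensen's inequality gives (21). □

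### 3.3 Characterization of the Price of Blindness

**Theorem 1.** *Consider the game of Sec. 2.2 under assumption (2).*

**(a)** *$J_I=1/(1+s_*)$, and a scalar linear code without a key attains this value.*

**(b)** *The price of blindness satisfies*

$$1+\frac{\theta_*}{100}\le L\le7 .$$

*In particular, $J_B>J_I$.*

**(c)** *As $\theta_*\to0$, uniformly over $(\sigma_s^2,P_E,P_A)$,*

$$L=1+\theta_*+o(\theta_*),\qquad L_{\rm lin}=1+\theta_*+o(\theta_*).$$

*Proof.* Step 1 (The Informed Game): An encoder with a non-admissible pair has cost at least one. Against any other encoder, use the attack at level $\kappa$. Since $\|Y_\kappa-\sqrt\theta\,\bar S\|^2=1-\theta$, the Gaussian maximum entropy bound gives

$$\bar I(X;Y_\kappa|S,K)\le\log\frac{1-\theta}{1-\kappa}=\log(1+s).$$

By (F2), the cost is at least $1/(1+s_*)$. Lemma 4 attains this, which proves (a).

Step 2 (Lower Bounds on $L$): By (13), $L$ is the infimum of $(s_*/s)(1+\varepsilon)$ over blind codes with cost below one. We claim that, for every admissible pair and every $\delta>0$,

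$$\Phi:=\frac{s_*}s\Big(1+\frac\theta{1-\kappa+\delta}\Big)\ge1+\frac{\theta_*}{1+\delta+\theta_*}. \tag{24}$$

The two moves at the end of Sec. 2.2 do not increase $\Phi$. So we may assume (5), with $\beta\ge0$.

Suppose first that $\beta\ge\beta_*$. Both $\kappa$ and $\beta^2/\sigma_u^2$ increase with $\beta$ for $\beta\ge1$. Hence $\theta\ge\theta_*$, and (24) follows.

Suppose now that $\beta<\beta_*$. Put $v=\beta/\beta_*$ and $t=1-\kappa/\kappa_*\in(0,1)$. The function $p$ is quadratic and $\kappa$ is concave, so stationarity at $\beta_*$ gives

$$\frac p{p_*}+\frac\kappa{\kappa_*}\le2-\frac{\sigma_s^2(\beta-\beta_*)^2}{p_*}\le2-(1-v)^2\frac{\theta_*}{\kappa_*}.$$

It follows that

$$\frac s{s_*}\le1-t^2-(1-t)(1-v)^2\frac{\theta_*}{\kappa_*}.$$

Also $\theta\ge(1-t)v^2\theta_*$, because $\sigma_u^2$ increases with $\beta$. Therefore

$$\Phi\ge1+t^2+(1-t)\theta_*\Big[\frac{(1-v)^2}{\kappa_*}+\frac{v^2}{1-\kappa+\delta}\Big].$$

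By the Cauchy–Schwarz inequality, the bracket is at least $1/(1+\delta+t)\ge(1-t)/(1+\delta)$. Minimizing $t^2+(1-t)^2\theta_*/(1+\delta)$ over $t$ proves (24).

By Lemma 3(a), every code satisfies (15) with $\delta=90$. So (24) gives $L\ge1+\theta_*/92$, which implies the lower bound in (b).

Next fix $\delta>0$, take $\theta_0$ from Lemma 3(b), and suppose $\theta_*\le\theta_0/90$. A code with $\theta>\theta_0$ has $\varepsilon\ge\theta_*$ by Lemma 3(a). Every other code satisfies (15), so (24) applies to it. Hence $L\ge1+\theta_*/(1+\delta+\theta_*)$. Since $\delta$ is arbitrary, $L\ge1+\theta_*-o(\theta_*)$ uniformly.

In the remaining two steps, $b,q,\kappa,\theta,s$ without an argument denote their values at $\beta_*$.

Step 3 (The Bound $L\le7$): If $\kappa\le4/5$, then (17) gives $L\le1/(1-\kappa)\le5$. Otherwise put $r=\sqrt\theta$, $z=\kappa$ and $\tau=r\kappa$. By (19), (21) and the identity $1-\kappa=(1-r^2)/(1+s)$,

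$$\frac1{1-J_B}\le\Big(1+\frac{1+r}s\Big)\Big(1+\frac{1+r}{\kappa(1+s)}\Big)\le\Big(1+\frac2s\Big)\Big(1+\frac{5}{2(1+s)}\Big)\le1+\frac7s .$$

This says that $L\le7$.

Step 4 (The Linear Encoder for Small $\theta$): Since $L\le L_{\rm lin}$, it remains to show that $L_{\rm lin}\le1+\theta+O(\theta^{3/2})$. If $\kappa\le\sqrt\theta$, this follows from (17) at $\beta_*$.

Otherwise $b^2<\sqrt\theta$, and we take $\beta=(1-\kappa)\beta_*$. Since $|\beta-1|\le\beta_*$, we have $p(\beta)\ge\sigma_u^2(\beta_*)(q-b^2)>0$ for small $\theta$. From (5),

$$s(\beta)=\frac{p(\beta)}{P_A}-1+\frac{\beta^2\sigma_s^2}{\sigma_u^2(\beta)},\qquad\frac{p(\beta)-p_*}{P_A}=\frac\theta{1-\kappa}\Big(2-\kappa-\frac2{\beta_*}\Big).$$

The last term of $s(\beta)$ is at least $(1-\kappa)^2b^2$, and (6) gives $1/\beta_*\le\kappa/q$. Thus

$$s(\beta)-s\ge\frac{\theta\kappa}{1-\kappa}\Big(2-\kappa-\frac2q\Big)=-s\,\frac\theta q\Big(\kappa+\frac{2b^2}q\Big).$$

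So $s(\beta)\ge s\,(1-\kappa\theta-O(\theta^{3/2}))>0$, and $\beta$ defines an admissible pair. Moreover,

$$\frac{\theta(\beta)}{1-\kappa(\beta)}=\frac{\kappa(\beta)\beta^2\sigma_s^2}{P_A}\le(1-\kappa)\theta .$$

Substituting both bounds in (17) gives $L_{\rm lin}\le1+\theta+O(\theta^{3/2})$, with an absolute implied constant. □

To state the second theorem, we formalize separation. A sequence of blind codes with $n\to\infty$ is *separated* if its pairs converge to an admissible pair $(\sigma_u,b)$ and, for some $z\in(0,1)$ and $R=\frac12\log\frac{1-zb^2}{1-z}$, the following two conditions hold.

- $U$ depends on $X$ only through an index, computed from $(X,K)$, with at most $\exp(nR+o(n))$ values.
- $I(X;Y_z|K)\ge nR-o(n)$.

Here $R$ is the dirty paper capacity at level $z$. Both conditions hold when an optimal rate-$R$ quantizer feeds a code that achieves this capacity. The receiver is unrestricted.

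**Theorem 2.** *Consider the game of Sec. 2.2 under assumption (2).*

**(a)** *$J_B<J_{\rm lin}$. More precisely, $J_B\le J_{\rm lin}-q\,2^{-\lceil4/\theta\rceil}$, where $q,\theta>0$ belong to the optimal linear encoder.*

**(b)** *The costs of every separated sequence have limit inferior strictly greater than $J_B$.*

*Proof.* (a) By [1, Theorem 1], $J_{\rm lin}$ is the minimum of $1-\kappa q$ over admissible pairs, and it is attained with equality in (4). The minimizer has $b>0$, because in (5) the function $\kappa q$ has positive derivative at $\beta=0$ whenever that point is admissible.

At the minimizer, let $m=\lceil4/\theta\rceil$. For $0\le j<m$, put

$$z_j=\tau_j=2^{j-m},\qquad\omega_j=\lambda\,2^{-j-1}(1-\tau_jb^2),$$

with $\lambda>0$ chosen so that $\sum_j\omega_j=1$. Then

$$1/\lambda=1-\tau_0-mb^2\tau_0/2\le1-2\tau_0/\kappa .$$

For $x\in(\tau_j,2\tau_j]$, (20) gives

$$H(x)\ge\lambda qx(1-2^{-j-1})\ge\lambda q(x-\tau_0).$$

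The bound $H(x)\ge\lambda q(x-\tau_0)$ also holds for $x\le\tau_0$. By Lemma 5,

$$1-J_B\ge q\kappa\,\frac{\kappa-\tau_0}{\kappa-2\tau_0}\ge q(\kappa+\tau_0).$$

(b) The size of the index and (F2) give $G(1)\le G_0(z)+o(1)$.

If $b=0$, mixing the levels $0$ and $1$ gives $\limsup\Gamma\le\kappa z$. This is less than $\kappa$, and $\kappa\le1-J_B$ by Lemma 4.

Let $b>0$. By (8), $d_1(z)+d_2(z)\to0$. Fix $r<1$ and choose $N$ with $r^{2N}<zb^2$. Then (10), (11) and the monotonicity of $w$ give $G(rz)\to0$. If $\kappa<z$, the attacker uses a level $rz>\kappa$. Otherwise it mixes the levels $rz$ and $1$. Letting $r\uparrow1$,

$$\limsup\Gamma\le G_0(z)\,\frac{(\kappa-z)_+}{1-z}.$$

If $\kappa\le z$, the right side is zero, while $1-J_B>0$. If $\kappa>z$, then (20) and (21) show that $1-J_B$ is at least $\kappa/z$ times the right side. □

### 3.4 Discussion on the Behavior of the Value

**Corollary 1. (Order of the Price)** *There is an absolute constant $C$ such that $\theta_*/100\le L-1\le C\theta_*$ for all parameters satisfying (2).*

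The upper bound follows from Theorem 1(c) for small $\theta_*$, and from $L\le7$ otherwise.

**Remark 1 (Role of the Constraints)** Under almost sure constraints, the blind capacity is $\frac12\log(1+s_*)$ [3]. Separation then achieves the cost $1/(1+s_*)$ without the host. Under constraints in expectation, Theorem 1 shows that an informed receiver keeps this cost and a blind receiver cannot.

**Remark 2 (Asymptotics - Large Host)** Let $\sigma_s\to\infty$ with fixed budgets. Then $\theta_*\to1$ and $s_*\to P_E/P_A$. Asymptotically, the blind SNR lies between $P_E/(7P_A)$ and $P_E/(1.01P_A)$. The SNR of linear encoders tends to zero in this limit [1, Remark 7].

**Remark 3 (Asymptotics - Weak Host and Strong Attack)** Let $\sigma_s\to0$ with $P_A<P_E$ fixed. By (5) and (6), both $\theta_*$ and $s_*-(P_E/P_A-1)$ are asymptotic to $\sigma_s^2/(P_E-P_A)$. Theorem 1(c) then yields

$$\mathrm{SNR}(J_B)=\frac{P_E}{P_A}-1+\sigma_s^2\Big(\frac1{P_E-P_A}-\frac1{P_A}\Big)+o(\sigma_s^2).$$

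In this range a weak host always helps an informed receiver. It helps a blind receiver if $P_E<2P_A$ and hurts it if $P_E>2P_A$. Theorem 1(c) also applies as $P_A\uparrow(\sigma_s+\sqrt{P_E})^2$, since then $\theta_*\le\kappa_*\to0$.

## 4 Conclusions

In the keyed quadratic-Gaussian soft watermarking game with equal lengths and constraints in expectation, the blind value exceeds the informed value throughout the non-trivial regime. We have determined the excess $L-1$ up to absolute constants, and exactly to first order as $\theta_*\to0$. Neither linear encoding nor separation attains the blind value. The exact price for a large host, and the case of unequal watermark and host lengths, are not settled here.
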